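# Bilevel Inclusions with a Linear Lower Level: Exactly When a Stable Convergent Method Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable, 2-uniformly convex and uniformly smooth real Banach space, and let $T:E\to E^*$ be bounded, linear and monotone, with nonzero kernel. We study the variational inequality of an inverse strongly monotone operator $F$ over the solutions of $Tx=b$. If the range of $T$ is not closed, we construct one such $F$ for which no method that is continuous in $b$, or tolerates small errors in $b$, converges even weakly to a solution for all solvable $b$. The method may know $T$ and $F$ completely. If the kernel is infinite-dimensional, $F$ can also be strictly monotone. If the range is closed, an inertial Halpern–Tseng iteration with vanishing upper-level step converges strongly whenever a solution exists. More generally, we characterize the Borel classes of right-hand sides on which every inverse strongly monotone upper level can be solved stably.

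*2020 Mathematics Subject Classification.* 47H05, 47J25, 47J06, 54H05.

## 1. Introduction

Throughout, $E$ is a separable, 2-uniformly convex and uniformly smooth real Banach space, with dual $E^*$ and normalized duality mapping $J$.

**Definition 1.1.** A mapping $F:E\to E^*$ is *inverse strongly monotone* if, for some $\delta>0$,
$$\langle x-y,Fx-Fy\rangle\ge\delta\|Fx-Fy\|^2\qquad(x,y\in E).$$
It is *strictly monotone* if the left side is positive whenever $x\ne y$.

Let $A$ be monotone and Lipschitz, let $B$ be maximal monotone, and put $Z=(A+B)^{-1}0$. The bilevel inclusion problem is to
$$\text{find }p\in Z\text{ such that }\langle z-p,Fp\rangle\ge0\text{ for all }z\in Z.\tag{1.1}$$
Shehu [12] extended Tseng's method [16] for the lower level to Banach spaces. Ezugorie, Ugwunnadi, Ofoedu and Aphane [10] added inertia and an inverse strongly monotone upper level. When their auxiliary constraint set is $C=E$, their iteration reads
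$$\begin{cases}
Ju_n=Jx_n+\alpha_n(Jx_n-Jx_{n-1}),\\
v_n=(J+\lambda_nB)^{-1}(Ju_n-\lambda_nAu_n),\\
Jw_n=Jv_n-\lambda_n(Av_n-Au_n),\\
Jy_n=Jw_n-\beta_nFw_n,\\
Jx_{n+1}=\theta_nJx_0+(1-\theta_n)Jy_n.
\end{cases}\tag{1.2}$$
Their Theorem 3.1 asserts strong convergence to a solution of (1.1), with $\inf\beta_n>0$. For $C=E$, their hypothesis on $F$ only requires a zero of $F$ and a sufficiently large $\delta$. The latter can be arranged by scaling $F$.

Estimate (3.12) of [10], however, uses that the solution $p$ is itself a zero of $F$. Without this the assertion fails. For example, take $E=\mathbb R$, $Ax=x-1$, $B=0$ and $Fx=x/3$. If $x_n\to1$, then $w_n\to1$ and $x_{n+1}-w_n=-\beta_n/3+o(1)$, a contradiction. We ask whether other parameters, or a different method, can deliver the intended conclusion.

Known convergence theorems use additional assumptions. Yamada [19] takes a strongly monotone upper level in Hilbert space. For convex minimization in finite dimensions, Cabot [9] and Solodov [15] show that the distance to a bounded solution set tends to zero. Attouch and Czarnecki [3] obtain weak convergence under a growth condition on the lower level. The recent method of Boţ, Chenchene and Hulett [7] also uses a condition of this kind for weak convergence of its iterates.

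On the negative side, Zhang, Chen, Xu and Zhang [20] construct, for each finite horizon, an instance on which zero-respecting methods make no upper-level progress. This excludes uniform rates but leaves convergence possible.

We show that convergence itself can be impossible for one fixed, known, linear lower-level operator. Let $T:E\to E^*$ be bounded, linear and monotone, and take $Ax=Tx-b$ and $B=0$. Put $N=\ker T$ and $Z_b=\{x:Tx=b\}$. The solution set of (1.1) is
$$\Gamma_b=\{p\in Z_b:Fp\in N^\perp\}.$$
Only the vector $b$ will vary.

**Definition 1.2.** A *method* is any sequence of maps $R_n:E^*\to E$. It may depend on $T$ and $F$ in any way.

(a) It *converges stably at $b$* if there are $\eta_n>0$ such that $R_nb_n$ converges weakly to a point of $\Gamma_b$ whenever $\|b_n-b\|\le\eta_n$ for all $n$.

(b) It *regularizes at $b$* if there is $p\in\Gamma_b$ such that $R_nb_n\to p$ in norm whenever $\|b_n-b\|\le1/n$ for all $n$.

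Part (b) is Tikhonov's notion of regularization, and it implies (a). In (a) the tolerances may depend on $b$ and decrease arbitrarily fast. In particular, (a) holds if each $R_n$ is continuous at $b$ and $R_nb$ converges weakly to a solution. Some stability requirement is necessary for a lower bound, since otherwise one could define $R_nb$ to be a solution.

For $b\in T(E)$, let $T^\dagger b$ be the element of least norm in $Z_b$.

**Definition 1.3.** A set $D\subset T(E)$ is *piecewise well posed* if it is a countable union of relatively closed subsets, on each of which the restriction of $T^\dagger$ is continuous.

For a Borel set $D\subset T(E)$, our main result is the following.

| Class of upper levels | Each member admits a method converging stably at all solvable $b\in D$ if and only if |
|---|---|
| Inverse strongly monotone | $N=\{0\}$, or $D$ is piecewise well posed |
| Inverse strongly monotone and strictly monotone | $\dim N<\infty$, or $D$ is piecewise well posed |

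The full range $T(E)$ is piecewise well posed exactly when it is closed. In that case we prove that (1.2) converges strongly with suitable $\beta_n\to0$.

Several earlier ideas enter the proofs. The link between regularizability and the first Baire class is due to Vinokurov [17]. Nonregularizable inverses of injective linear operators are known on nonreflexive spaces [18], whereas our examples exist in Hilbert space. The underlying obstruction resembles Bakushinskii's theorem [5] on regularization without a known noise level. Piecewise continuity was studied by Jayne and Rogers [11], and our tree construction is in the spirit of Solecki [14]. Smooth bilevel programs representing pathological functions were constructed by Bolte, Le, Pauwels and Vaiter [6]. Here the upper level must be convex and the lower level is prescribed.

## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. We use the following standard facts; see [1, 2, 12].

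The space $E$ is reflexive and $E^*$ is separable. Weak convergence together with convergence of norms implies strong convergence. The map $J$ is uniformly continuous on bounded sets. There are $\mu,L^*>0$ such that $J^{-1}$ is $L^*$-Lipschitz and $\phi(x,y)\ge\mu\|x-y\|^2$. Moreover,
$$\|g+h\|^2\le\|g\|^2+2\langle J^{-1}g,h\rangle+L^*\|h\|^2\qquad(g,h\in E^*),\tag{2.1}$$
$$\phi(p,x)=\phi(p,y)+\phi(y,x)+2\langle p-y,Jy-Jx\rangle.\tag{2.2}$$
These give $\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2$ and
$$\phi(p,y)\le\phi(p,x)+2\langle x-p,Jy-Jx\rangle+L^*\|Jy-Jx\|^2.\tag{2.3}$$
The generalized projection $p=\Pi_\Gamma x_0$ onto a nonempty closed convex set $\Gamma$ satisfies $\langle z-p,Jx_0-Jp\rangle\le0$ for all $z\in\Gamma$.

Write $\nu(b)=\|T^\dagger b\|$. Since $\nu(Tx)=\operatorname{dist}(x,N)$, the function $\nu$ is a separable norm on $T(E)$. Topological terms refer to the norm of $E^*$ unless $\nu$ is named.

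**Lemma 2.1.** (a) *Closed $\nu$-balls are closed in $E^*$. Hence $\nu$ is lower semicontinuous, and every $\nu$-open subset of $T(E)$ is an $F_\sigma$ set.*

(b) *If $b_k\to b$ in $T(E)$, then the statements $\nu(b_k)\to\nu(b)$, $T^\dagger b_k\to T^\dagger b$ and $\nu(b_k-b)\to0$ are equivalent.*

*Proof.* A closed $\nu$-ball is the image under $T$ of a closed ball of $E$, so it is weakly compact. With separability, this gives (a).

If $\nu(b_k)\to\nu(b)$, every weak cluster point of $T^\dagger b_k$ lies in $Z_b$ and has norm at most $\nu(b)$. It therefore equals $T^\dagger b$, and convergence of the norms gives strong convergence. The other implications follow from
$$|\nu(b_k)-\nu(b)|\le\nu(b_k-b)\le\|T^\dagger b_k-T^\dagger b\|.\qquad\square$$

The next lemma is one half of Vinokurov's criterion [17]. We include a proof.

**Lemma 2.2.** *Let $X\subset E^*$ and $p:X\to E$. Suppose that the preimage of every open set is a relative $F_\sigma$ set. Then there are maps $R_n:E^*\to E$ such that $R_nb_n\to p(b)$ whenever $b\in X$ and $\|b_n-b\|\le1/n$.*

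*Proof.* For each $m$, cover $X$ by relatively closed sets $X_{m,i}$, $i\ge1$, such that $p(X_{m,i})$ lies within $1/m$ of a point $q_{m,i}$.

Given $y$ and $n$, consider the closed ball of radius $1/n$ about $y$. If it misses $X$, put $R_ny=0$. Otherwise let $q_m=q_{m,i}$, where $i$ is the least index for which $X_{m,i}$ meets the ball. Put $R_ny=q_M$, where $M\le n$ is largest such that
$$\|q_l-q_m\|\le1/l+1/m\qquad(l,m\le M).$$

Now fix $b\in X$ and $m$, and take $y=b_n$. For large $n$ and every $l\le m$, the chosen index is the least $i$ with $b\in X_{l,i}$, because the earlier sets have positive distance from $b$. Thus $\|q_l-p(b)\|\le1/l$ for $l\le m$. It follows that $M\ge m$ and $\|R_nb_n-p(b)\|\le3/m$. $\square$

Recall that a subset of a Polish space is *analytic* if it is a continuous image of a Polish space. Every Borel set is analytic.

**Lemma 2.3** (Solecki [13]). *Let $\mathcal I$ be a family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ set that cannot be so covered.*

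For an $F_\sigma$ set, such as $T(E)$, this is immediate: take one of its closed pieces.

**Lemma 2.4.** *Let $K\subset E^*$ be nonempty and closed, and let $V_1,V_2,\dots\subset E$ be weakly open. Suppose that for each $k$ there is a dense set of points $c\in K$ at which $(R_n)$ converges stably and $\Gamma_c\subset V_k$. Then, for all $b$ in a dense $G_\delta$ subset of $K$, the sequence $(R_nb)$ visits every $V_k$ infinitely often.*

*Proof.* Let $c$ be such a point, with tolerances $\eta_n$. For all large $n$, the map $R_n$ sends the $\eta_n$-ball about $c$ into $V_k$. Otherwise we could select $b_n$ contradicting stable convergence. Hence, for all $k$ and $m$, the set
$$\{b\in K:R_nb\in V_k\text{ for some }n\ge m\}$$
has dense interior in $K$. Apply Baire's theorem. $\square$

The lower bound uses 2-uniform convexity through the following form of a standard upper $\ell_2$ estimate.

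**Lemma 2.5.** *Let $(h_k)\subset E$ be bounded, with $Th_k\to0$ and $\operatorname{dist}(h_k,N)\ge\varepsilon>0$. There is a bounded linear $Q:E\to\ell_2$ that vanishes on $N$ and satisfies $\limsup_k\|Qh_k\|>0$.*

*Proof.* Choose unit vectors $g_k\in N^\perp$ with $\langle h_k,g_k\rangle\ge\varepsilon$. Pass to a subsequence with $g_k\rightharpoonup g\in N^\perp$. All weak cluster points of $(h_k)$ lie in $N$, so $\langle h_k,g\rangle\to0$. Replacing $g_k$ by $(g_k-g)/2$, we may assume that
$$g_k\rightharpoonup0,\qquad\|g_k\|\le1,\qquad\langle h_k,g_k\rangle\ge\varepsilon/4.$$
The $g_k$ tend to zero uniformly on compact sets. After a further inductive extraction,
$$\Big|\Big\langle J^{-1}\sum_{i<k}c_ig_i,\ g_k\Big\rangle\Big|\le2^{-k}\qquad\text{whenever all }|c_i|\le1.$$
Repeated use of (2.1) gives $\|\sum c_ig_i\|^2\le2+L^*$ for finite sums with $\sum c_i^2\le1$. Therefore $Qx=(\langle x,g_k\rangle)_k$ has the required properties. $\square$

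## 3. Main Results

**Assumption 3.1.** The operator $T:E\to E^*$ is bounded, linear and monotone, with kernel $N$. The set $D\subset T(E)$ is analytic.

**Theorem 3.1.** *Under Assumption 3.1, the following are equivalent.*

(i) *For every inverse strongly monotone $F$, some method regularizes at every $b\in D$ with $\Gamma_b\ne\emptyset$.*

(ii) *For every inverse strongly monotone $F$, some method converges stably at every $b\in D$ with $\Gamma_b\neq\emptyset$.*

(iii) *$N=\{0\}$, or $D$ is piecewise well posed.*

*If $F$ is also required to be strictly monotone in* (i) *and* (ii)*, the equivalence holds with $N=\{0\}$ replaced by $\dim N<\infty$.*

Necessity follows from a more precise result, in which the operator and the compact set of data are chosen before the method.

**Theorem 3.2.** *Let Assumption 3.1 hold, and suppose that $D$ is not piecewise well posed. There are a nonempty compact set $K\subset D$ and a countable set $K_0\subset K$ with the following properties.*

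(a) *If $N\ne\{0\}$, there is a convex $f:E\to\mathbb R$ with inverse strongly monotone gradient $F$, such that $F0=0$ and $\Gamma_b\ne\emptyset$ for all $b\in T(E)$. For every method that converges stably at all points of $K_0$, the sequence $(R_nb)$ has no weak limit for $b$ in a dense $G_\delta$ subset of $K$.*

(b) *If $\dim N=\infty$, there is a strictly convex $f:E\to\mathbb R$ with inverse strongly monotone gradient $F$, such that $F0=0$ and $\Gamma_b$ is a singleton for all $b\in K$. For every method that converges stably at all points of $K_0$, the sequence $(R_nb)$ is unbounded for $b$ in a dense $G_\delta$ subset of $K$.*

We first find a compact set of data with a dense subset whose lower-level solutions are isolated in a Hilbertian seminorm. We then prescribe the upper-level solutions independently at those data.

**Lemma 3.1.** *Suppose that the analytic set $D\subset T(E)$ is not piecewise well posed. There are a nonempty compact $K\subset D\setminus\{0\}$, disjoint countable dense subsets $K_+,K_-$ of $K$, a separable Hilbert space $H$, and a bounded linear $Q:E\to H$ with kernel $N$, such that the following hold for $K_0=K_+\cup K_-$ and $\omega(b)=QT^\dagger b$.*

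(i) *$T^\dagger|_K$ is bounded, and is continuous at every point of $K\setminus K_0$.*

(ii) *$\omega$ is a homeomorphism from $K$ onto $\omega(K)$ with its weak topology.*

(iii) *For $c\in K_0$, the point $\omega(c)$ is isolated in $\omega(K)$ for the norm topology.*

*Proof.* **Step 1: dense discontinuities.** Let $\mathcal I$ consist of the closed sets $S\subset E^*$ for which $T^\dagger|_{S\cap D}$ is continuous. Call a set *small* if countably many members of $\mathcal I$ cover it. By Lemma 2.3, $D$ contains a $G_\delta$ set $G$ that is not small.

Using Lemma 2.1(a), we may assume that $0\notin G$ and that $G$ lies in one closed $\nu$-ball. Remove from $G$ all members $O$ of a countable open base for which $G\cap O$ is small. The remaining set, still denoted by $G$, is a nonempty $G_\delta$ set with no nonempty small relatively open subset.

Put $P=\overline G\cap D$. Then $\nu$ is bounded on $P$. The discontinuity points of $T^\dagger|_P$ are dense in $P$. Otherwise some open ball $O$ meeting $G$ would satisfy $\overline G\cap\overline O\in\mathcal I$, and $G\cap O$ would be small. Choose a countable dense set $P_0\subset P$ of discontinuity points.

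**Step 2: the operator $Q$.** For $c\in P_0$, Lemma 2.1(b) gives $b_k\to c$ in $P$ with $\inf_k\nu(b_k-c)>0$. Apply Lemma 2.5 to $h_k=T^\dagger b_k-T^\dagger c$, obtaining $Q_c$.

Let $Q$ be the $\ell_2$-sum of sufficiently small positive multiples of all the $Q_c$ and of a dense sequence of functionals in $N^\perp$. Then $Q$ is bounded and $\ker Q=N$. The map $\omega$ is injective on $P$, and its restriction to $P$ is discontinuous in norm at every point of $P_0$.

That restriction is continuous into the weak topology. Indeed, if $b_k\to b$ in $P$, the bounded sequence $T^\dagger b_k$ has all its weak cluster points in $Z_b$, where $Q$ equals $\omega(b)$.

**Step 3: a tree of balls.** Write $G=\bigcap_{n\ge0}O_n$ with $O_n$ open and $0\notin O_n$. For each finite sequence $\sigma$ of positive integers, of length $n$, we choose a closed ball $\Delta_\sigma\subset E^*$ of positive radius, with centre $c_\sigma\in P_0$, and a number $\varepsilon_\sigma>0$. We require:

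1. $\Delta_\sigma\subset O_n$, its radius is at most $2^{-n}$, and the oscillation of $\nu$ on $P\cap\Delta_\sigma$ is at most $2^{-n}$.
2. The balls $\Delta_{\sigma k}$, $k\ge1$, are pairwise disjoint and lie in the interior of $\Delta_\sigma$. The ball $\Delta_{\sigma k}$ lies within $1/k$ of $c_\sigma$.
3. $\|\omega(b)-\omega(c_\sigma)\|>\varepsilon_\sigma$ for all $k$ and all $b\in P\cap\Delta_{\sigma k}$.

To obtain condition 1, let $U$ be any nonempty relatively open subset of $P$. Since $G$ is dense in $P$, the set $U\cap O_n$ is nonempty. Since $\nu$ is bounded and lower semicontinuous,
$$\{b\in U\cap O_n:\nu(b)>\sup\nolimits_{U\cap O_n}\nu-2^{-n}\}$$
is nonempty and relatively open. Every sufficiently small ball about a point of $P_0$ in this set satisfies condition 1 and meets $P$ only inside $U$. In particular, the root can be chosen.

Given $\Delta_\sigma$, Step 2 provides $\varepsilon_\sigma>0$ such that $c_\sigma$ lies in the closure of
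$$U_\sigma=\{b\in P:\|\omega(b)-\omega(c_\sigma)\|>\varepsilon_\sigma\}.$$
This set is relatively open, by weak continuity, and does not contain $c_\sigma$. Choose the balls $\Delta_{\sigma k}$ successively by the preceding paragraph. For the $k$th ball, work inside a sufficiently small open ball about $c_\sigma$ that misses the earlier ones, and take $U$ to be its intersection with $U_\sigma$. This gives conditions 2 and 3.

**Step 4: the compact set.** Let $K$ be the closure of the set of centres. Each infinite branch of the tree determines one point, the intersection of its balls. Such a *branch point* lies in $\bigcap O_n=G$.

Every sequence of centres has a subsequence converging to a centre or to a branch point. To see this, start at the root and descend to a child extended by infinitely many of the indices, for as long as possible. If the descent stops at $\sigma$, condition 2 gives a subsequence converging to $c_\sigma$. Otherwise it defines a branch, and condition 1 gives a subsequence converging to the branch point. Thus $K$ is compact, consists of centres and branch points, and lies in $P\setminus\{0\}$.

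The centres are distinct, by conditions 2 and 3. Let $K_+$ and $K_-$ be the centres of even and odd length, respectively. Both are dense, because $c_{\sigma k}\to c_\sigma$.

A branch point is interior to every ball on its branch, so $\nu|_K$ is continuous there. Lemma 2.1(b) gives (i). Step 2 and compactness give (ii).

Finally, conditions 2 and 3 imply
$$K\cap\Delta_\sigma\subset\{c_\sigma\}\cup\bigcup_k\Delta_{\sigma k}.$$
If $b_j\in K$ and $\omega(b_j)\to\omega(c_\sigma)$ in norm, then $b_j\to c_\sigma$ by (ii). Condition 3 forces $b_j=c_\sigma$ eventually. This proves (iii). $\square$

Define $\kappa:\mathbb R\to[0,\infty)$ by $\kappa(0)=\kappa'(0)=0$ and $\kappa''(t)=\min\{1,(|t|-1)_+\}$. This function is convex and coercive, and its zero set is $[-1,1]$.

**Lemma 3.2.** *Let $H$ be a separable Hilbert space, let $W\subset H$, and let $a:W\to[-1,1]$ be norm continuous. There is a convex $C^2$ function $\Phi:H\times\mathbb R\to\mathbb R$ with 2-Lipschitz gradient such that*
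$$\Phi(\xi,t)\ge\Phi_0(\xi,t):=\tfrac12\|\xi\|^2+\kappa(t),$$
*and, for $\xi\in W$,*
$$\Phi(\xi,t)=\tfrac12\|\xi\|^2\iff t=a(\xi).\tag{3.1}$$
*If $W$ is closed, $\Phi$ is strictly convex.*

*Proof.* First consider a product $g(\xi,t)=\chi(\xi)\psi(t)$, where $\chi\ge0$ and both factors are $C^2$ and bounded together with their first two derivatives. Suppose that $(\psi')^2\le c\,\psi''$ on $[-2,2]$ for some $c>0$. We claim that, for some $M$,
$$|g|,\ \|\nabla g\|,\ \|\nabla^2g\|\le M,\qquad\nabla^2g\ge-M\nabla^2\Phi_0.\tag{3.2}$$
Only the last inequality needs proof. For $|t|\ge2$ it follows from $\nabla^2\Phi_0=I$.

Since $\chi$ is nonnegative with bounded Hessian, Taylor's formula gives the familiar bound $\|\nabla\chi\|^2\le c'\chi$. For $|t|\le2$, the second derivative of $g$ in the direction $(h,k)$ is
$$\psi\,\nabla^2\chi[h,h]+2\psi'k\langle\nabla\chi,h\rangle+\chi\psi''k^2.$$
The middle term has absolute value at most $\chi\psi''k^2+cc'\|h\|^2$. The sum is therefore at least $-M\|h\|^2$ for a suitable $M$, which proves (3.2).

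Fix a $C^2$ function $\psi_0$ that equals $t_+^3$ for $t\le3$, is positive for $t>0$, and is eventually constant. Fix a countable base of open balls in $H$. For a ball $U$ of this base, with centre $z$ and radius $r$, put $\chi_U(\xi)=(r^2-\|\xi-z\|^2)_+^3$.

Enumerate as $g_i$ all functions
$$\chi_U(\xi)\,\psi_0(s(t-q)),$$
where $q\in\mathbb Q\cap[-1,1]$, $s\in\{-1,1\}$, and $s(a-q)<0$ throughout $U\cap W$. Each satisfies (3.2) with some constant $M_i$. Choose $\varepsilon_i>0$ with $\sum\varepsilon_iM_i\le1/2$, and put $\Phi=\Phi_0+\sum\varepsilon_ig_i$. Then $\Phi$ is $C^2$, $\Phi\ge\Phi_0$, and
$$\tfrac12\nabla^2\Phi_0\le\nabla^2\Phi\le2I.\tag{3.3}$$

Let $\xi\in W$. At $t=a(\xi)$, the function $\kappa$ and all the $g_i$ vanish. If $|t|>1$, then $\kappa(t)>0$. If $|t|\le1$ and $t\ne a(\xi)$, choose a rational $q$ strictly between these numbers. Continuity of $a$ then supplies a term with $g_i(\xi,t)>0$ and $\partial_t^2g_i(\xi,t)>0$. This proves (3.1).

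Suppose that $W$ is closed. If $\xi\notin W$, some basic ball about $\xi$ misses $W$, and all choices of $q$ and $s$ are allowed for it. For $|t|<1$ every term has $\partial_t^2g_i\ge0$. Together with the preceding paragraph and (3.3), this shows that for every $\xi\in H$ we have $\partial_t^2\Phi(\xi,t)>0$ except at at most three values of $t$. In directions $(h,k)$ with $h\ne0$, the second derivative is positive by (3.3). Hence $\Phi$ is strictly convex on every line. $\square$

*Proof of Theorem 3.2.* Take the objects of Lemma 3.1. The set $\omega(K)$ is weakly compact, hence norm closed, and does not contain $0$.

Let $s\in E^*$ with $\|s\|\le1$, and put $\Lambda x=(Qx,\langle x,s\rangle)$. For $\Phi$ as in Lemma 3.2, the Baillon–Haddad theorem [4] says that $\nabla\Phi$ is inverse strongly monotone with constant $1/2$. Hence $\nabla(\Phi\circ\Lambda)=\Lambda^*\nabla\Phi\circ\Lambda$ is inverse strongly monotone with constant
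$$\delta_0=\frac1{2(\|Q\|^2+1)}.$$
Also, when $F=\nabla f$ with $f$ convex, $\Gamma_b$ is the set of minimizers of $f$ on $Z_b$.

(a) The set $W=\omega(K_0)\cup\{0\}$ is discrete. Apply Lemma 3.2 with $a=\pm1$ on $\omega(K_\pm)$ and $a(0)=0$. Choose a unit functional $s$ that does not vanish identically on $N$, and put
$$f(x)=\Phi(Qx,\langle x,s\rangle).$$
Since $f\ge0=f(0)$, we have $F0=0$.

On $Z_b$, the operator $Q$ is constant and $s$ takes every real value. Coercivity of $\Phi$ in $t$ gives $\Gamma_b\ne\emptyset$. By (3.1), $s=\pm1$ on $\Gamma_c$ for $c\in K_\pm$. Lemma 2.4, applied to the half-spaces $\{s>1/2\}$ and $\{s<-1/2\}$, proves (a).

(b) Enumerate $K_0$ as $c_1,c_2,\dots$ without repetition. Choose unit functionals $s_1,s_2,\dots$ that separate the points of $E$. Since $\dim N=\infty$, there are $z_i\in N$ with
$$\|z_i\|=i,\qquad\langle z_i,s_j\rangle=0\quad(j\le i).$$
Define $p(c_i)=T^\dagger c_i+z_i$, and $p(b)=T^\dagger b$ for $b\in K\setminus K_0$. On the closed set $W=\omega(K)\cup\{0\}$, put
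$$a_j(\omega(b))=\langle p(b),s_j\rangle,\qquad a_j(0)=0.$$

For fixed $j$, the numbers $\langle p(b),s_j\rangle$ and $\langle T^\dagger b,s_j\rangle$ differ only at finitely many points of $K_0$. By Lemma 3.1(i) and (ii), $a_j$ is bounded and is continuous at every point of $\omega(K\setminus K_0)$. All other points of $W$ are isolated, so $a_j$ is continuous. Multiplying $s_j$ by a small positive number, we may assume that $|a_j|\le1$.

Let $\Phi_j$ be given by Lemma 3.2 for $a_j$, and put
$$f(x)=\sum_{j\ge1}2^{-j}\Phi_j(Qx,\langle x,s_j\rangle).$$
Each $\Phi_j$ vanishes with its gradient at the origin, and these gradients are 2-Lipschitz. The series and its derivative therefore converge uniformly on bounded sets, and $F0=0$. By convexity of the squared norm, $F$ is inverse strongly monotone with constant $\delta_0$. The function $f$ is strictly convex, because every $\Phi_j$ is strictly convex and the $s_j$ separate points.

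For $b\in K$, the point $p(b)$ minimizes every summand on $Z_b$. Thus $\Gamma_b=\{p(b)\}$. Now $\|p(c_i)\|\to\infty$, and $K$ has no isolated points. For each $k$, the points $c_i$ with $\|p(c_i)\|>k$ are therefore dense in $K$. Apply Lemma 2.4 to the weakly open sets $V_k=\{x:\|x\|>k\}$. $\square$

*Proof of Theorem 3.1.* In both versions, (i) implies (ii) by definition, and (ii) implies (iii) by Theorem 3.2. To prove that (iii) implies (i), fix $F$ and put $X=\{b\in D:\Gamma_b\ne\emptyset\}$. By Minty's lemma, $\Gamma_b$ is closed and convex. Let $p(b)$ be its element of least norm. We verify the hypothesis of Lemma 2.2.

**Case 1: $D$ is piecewise well posed.** For $\varepsilon>0$, the operator $F_\varepsilon=F+\varepsilon J$ is continuous and strongly monotone. Hence there is a unique $x_\varepsilon(b)\in Z_b$ with $F_\varepsilon x_\varepsilon(b)\in N^\perp$.

We recall Browder's argument [8] that $x_\varepsilon(b)\to p(b)$ as $\varepsilon\to0$, for $b\in X$. Monotonicity gives $\langle x_\varepsilon(b)-p(b),Jx_\varepsilon(b)\rangle\le0$, so $\|x_\varepsilon(b)\|\le\|p(b)\|$. Minty's lemma puts every weak cluster point in $\Gamma_b$. Each cluster point thus equals $p(b)$, and the convergence is strong.

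Suppose that $\nu(b_k-b)\to0$. The points $y_k=x_\varepsilon(b)+T^\dagger(b_k-b)\in Z_{b_k}$ converge to $x_\varepsilon(b)$. The vector $x_\varepsilon(b_k)-y_k$ lies in $N$, so both $F_\varepsilon x_\varepsilon(b_k)$ and $F_\varepsilon x_\varepsilon(b)$ annihilate it. Strong monotonicity yields
$$\varepsilon\mu\|x_\varepsilon(b_k)-y_k\|\le\|F_\varepsilon x_\varepsilon(b)-F_\varepsilon y_k\|\to0.$$
Thus $x_\varepsilon$ is $\nu$-continuous. By Lemma 2.1(b), it is continuous on each of the relatively closed pieces $D_k$ in Definition 1.3.

On $X\cap D_k$, the map $p$ is a pointwise limit of continuous maps, so preimages of open sets are relative $F_\sigma$ sets. The same then holds on $X$.

**Case 2: $N=\{0\}$, or $\dim N<\infty$ and $F$ is strictly monotone.** Here $\Gamma_b=\{p(b)\}$ for $b\in X$. By Lemma 2.1(a), it suffices to show that $p$ is $\nu$-continuous on $X$.

Let $\nu(b_k-b)\to0$ in $X$, and put $y_k=p(b)+T^\dagger(b_k-b)$. If $p(b_k)\not\to p(b)$, then for some $r>0$ and along a subsequence,
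$$p(b_k)=y_k+t_kh_k,\qquad t_k\ge1,\quad h_k\in N,\quad\|h_k\|=r,\quad h_k\to h.$$
Monotonicity gives $\langle h_k,F(y_k+h_k)\rangle\le\langle h_k,Fp(b_k)\rangle=0$. In the limit,
$$\langle h,F(p(b)+h)-Fp(b)\rangle\le0.$$
Inverse strong monotonicity forces $F(p(b)+h)=Fp(b)$. Then $p(b)+h\in\Gamma_b$, contradicting uniqueness. $\square$

The methods supplied by Lemma 2.2 are abstract. When the range of $T$ is closed, the iteration of [10] suffices after a change of parameters.

**Algorithm 3.1.** Choose $x_0,x_1\in E$, $\alpha>0$, and $\lambda>0$ with $L^*\lambda^2\|T\|^2<\mu$. Put
$$\lambda_n=\lambda,\qquad\theta_n=\frac1{n+1},\qquad\beta_n=n^{-2/3},$$
and choose positive numbers $\gamma_n=o(\theta_n)$.

**Step 1.** Set $\alpha_n=\min\{\alpha,\gamma_n/\|Jx_n-Jx_{n-1}\|\}$, with $\alpha_n=\alpha$ if $x_n=x_{n-1}$.

**Step 2.** Compute $x_{n+1}$ from (1.2), with $Ax=Tx-b$ and $B=0$.

**Theorem 3.3.** *Let $T$ be bounded, linear and monotone, with closed range. Let $F$ be inverse strongly monotone and $\Gamma_b\ne\emptyset$. Then the sequence generated by Algorithm 3.1 converges strongly to $p=\Pi_{\Gamma_b}x_0$.*

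*Proof.* Since $Fp\in N^\perp$ and $T(E)$ is closed, there is $e\in E$ such that $\langle x,Fp\rangle=\lambda\langle e,Tx\rangle$ for all $x$. As $Jw_n=Ju_n-\lambda Av_n$, we have
$$\langle v_n-p,Fp\rangle=\langle e,Ju_n-Jw_n\rangle.\tag{3.4}$$

The vectors $u_n,v_n,w_n,y_n,x_{n+1}$ have norm $O(1+\|x_n\|)$. The differences $Jy_n-Jw_n$, $y_n-w_n$ and $Jx_{n+1}-Jw_n$ have norm $O(\beta_n)(1+\|x_n\|)$. Write $r_n$ for any error of size $o(\theta_n)(1+\|x_n\|^2)$. Each of $\gamma_n$, $\beta_n^2$ and $\beta_n-\beta_{n+1}$ is $o(\theta_n)$.

The inertial step gives $\phi(p,u_n)\le\phi(p,x_n)+r_n$. Put $c=\mu-L^*\lambda^2\|T\|^2>0$. By (2.2), (2.3) and monotonicity,
$$\begin{aligned}
\phi(p,w_n)&\le\phi(p,u_n)-c\|u_n-v_n\|^2-2\lambda\langle v_n-p,Av_n\rangle\\
&\le\phi(p,x_n)-c\|u_n-v_n\|^2+r_n.
\end{aligned}\tag{3.5}$$
By (2.3) and inverse strong monotonicity,
$$\phi(p,y_n)\le\phi(p,w_n)-2\delta\beta_n\|Fw_n-Fp\|^2-2\beta_n\langle w_n-p,Fp\rangle+r_n.\tag{3.6}$$
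We have $\|w_n-v_n\|\le L^*\lambda\|T\|\|u_n-v_n\|$. Young's inequality and (3.4) therefore give
$$-2\beta_n\langle w_n-p,Fp\rangle\le\frac c2\|u_n-v_n\|^2-2\beta_n\langle e,Jx_n\rangle+2\beta_{n+1}\langle e,Jx_{n+1}\rangle+r_n.\tag{3.7}$$

Put
$$\begin{aligned}
a_n&=\phi(p,x_n)-2\beta_n\langle e,Jx_n\rangle,\\
d_n&=\tfrac c2\|u_n-v_n\|^2+2\delta\beta_n\|Fw_n-Fp\|^2,\\
s_n&=2\langle w_n-p,Jx_0-Jp\rangle-\mu\|w_n-p\|^2.
\end{aligned}$$
For the anchoring step, (2.3) and (2.2) give
$$\begin{aligned}
\phi(p,x_{n+1})&\le\phi(p,y_n)+2\theta_n\langle w_n-p,Jx_0-Jw_n\rangle+r_n\\
&\le\phi(p,y_n)+\theta_ns_n-\theta_n\phi(p,w_n)+r_n.
\end{aligned}$$
Also $\theta_n\phi(p,w_n)=\theta_na_{n+1}+r_n$. Combining this with (3.5)–(3.7), we obtain
$$(1+\theta_n)a_{n+1}\le a_n-d_n+\theta_ns_n+r_n.\tag{3.8}$$

The numbers $s_n$ are bounded above, and $1+\|x_n\|^2\le2a_n+M$ for a constant $M$. Hence, for some $M'$ and all large $n$,
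$$(1+\theta_n)a_{n+1}\le(1+\theta_n/2)a_n+M'\theta_n.$$
Thus $a_{n+1}\le\max\{a_n,2M'\}$. All the iterates are bounded, and $r_n=o(\theta_n)$.

We claim that $\limsup(s_n-d_n/\theta_n)\le0$. Otherwise this expression exceeds a positive constant along a subsequence. On that subsequence $d_n=O(\theta_n)$. Since $\theta_n=o(\beta_n)$, it follows that
$$u_n-v_n\to0,\qquad w_n-u_n\to0,\qquad Fw_n\to Fp.$$
Moreover, $\lambda Au_n=Ju_n-Jv_n\to0$. Pass to a further subsequence with $w_n\rightharpoonup z$. Then $Tz=b$. The continuous monotone operator $F$ is maximal monotone, so $Fz=Fp$. Hence $z\in\Gamma_b$, and along this subsequence
$$\limsup s_n\le2\langle z-p,Jx_0-Jp\rangle\le0,$$
a contradiction.

For every $\varepsilon>0$, (3.8) now gives $(1+\theta_n)(a_{n+1}-\varepsilon)\le a_n-\varepsilon$ for large $n$. Since $\prod(1+\theta_n)=\infty$, we conclude that $\limsup a_n\le0$. Therefore $\phi(p,x_n)\to0$ and $x_n\to p$. $\square$

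**Remark 3.1.** The inertial term in Algorithm 3.1 is a continuous function of $Jx_n-Jx_{n-1}$. Each iterate is therefore continuous in $b$, and this remains true for arbitrary prescribed sequences $\lambda_n,\beta_n,\theta_n,\gamma_n$. Theorem 3.2 applies to all these choices. Its operators have a zero, so after scaling they satisfy the upper-level hypothesis of [10] with $C=E$.

## 4. Application

### 4.1. Convex minimization under a source condition

Consider the problem
$$\text{minimize }f(x)\quad\text{subject to }Tx=b.\tag{4.1}$$
A source condition is the prior information that the constraint has a solution in the range of a given operator $S$.

**Theorem 4.1.** *Let $T$ be bounded, linear and monotone, with $N\ne\{0\}$. Let $S:Y\to E$ be a bounded linear operator on a separable Banach space. The following are equivalent.*

(i) *For every convex $f$ with inverse strongly monotone gradient, some method converges stably at every $b\in TS(Y)$ for which (4.1) has a solution.*

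(ii) *For every bounded sequence $(y_k)\subset Y$, the convergence $TSy_k\to0$ implies $\operatorname{dist}(Sy_k,N)\to0$.*

*Proof.* The set $D=TS(Y)$ is analytic. By Theorems 3.1 and 3.2(a), it suffices to show that (ii) holds exactly when $D$ is piecewise well posed.

Suppose that $D$ is piecewise well posed. The preimages of its pieces under $TS$ are closed and cover $Y$. By Baire's theorem, one contains a ball about some point $y$. For $(y_k)$ as in (ii) and small $r>0$, the points $TS(y+ry_k)$ lie in that piece and converge to $TSy$. Lemma 2.1(b) gives $\nu(TSy_k)\to0$, which is (ii).

Conversely, assume (ii). Let $D_1$ be the closure in $D$ of the image under $TS$ of the unit ball of $Y$. By (ii) and lower semicontinuity, $\nu(b)\to0$ as $b\to0$ in $D_1$. Differences of points of $kD_1$ lie in $2kD_1$. By Lemma 2.1(b), $T^\dagger$ is continuous on each $kD_1$. These relatively closed sets cover $D$. $\square$

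For $Y=E$ and $S=I$, condition (ii) says that $T$ is bounded below on $E/N$, that is, its range is closed. Theorem 3.3 and Remark 3.1 give the following.

**Corollary 4.1.** *For a bounded linear monotone $T$ with nonzero kernel, the following are equivalent.*

(i) *The range of $T$ is closed.*

(ii) *For every inverse strongly monotone $F$, Algorithm 3.1 converges strongly to a point of $\Gamma_b$ whenever $\Gamma_b\ne\emptyset$.*

(iii) *For every inverse strongly monotone $F$, some method converges stably at every $b$ with $\Gamma_b\ne\emptyset$.*

**Remark 4.1.** The set $\{b:\nu(b)=1\}$ is always piecewise well posed, by Lemma 2.1(b). If the range is not closed, $\{b:\nu(b)\le1\}$ is not, since its closed multiples cover $T(E)$. Thus, when $N\ne\{0\}$ and the range is not closed, knowing the exact norm of $T^\dagger b$ suffices for every inverse strongly monotone upper level, while knowing an upper bound does not.

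### 4.2. An explicit example

**Example 4.1.** Let $E=\ell_r$ with $1<r\le2$. Write $x=(t,\xi_1,\xi_2,\dots)$ and put
$$Tx=\Big(0,\xi_1,\frac{\xi_2}2,\frac{\xi_3}3,\dots\Big),\qquad h(\xi)=\frac{\sum_j(-1)^j\xi_j^2}{1+\sum_j\xi_j^2}.$$
Define
$$f(x)=\frac12\sum_j\xi_j^2+\kappa(t)+\varepsilon\,(h(\xi))_+^3\arctan(t-3)+\varepsilon\,(-h(\xi))_+^3\arctan(-t-3).$$
Both products satisfy the hypotheses of (3.2) on $\ell_2\times\mathbb R$. For small $\varepsilon>0$, the function $f$ is therefore convex with Lipschitz gradient on that space. Its gradient on $\ell_r$ is inverse strongly monotone and vanishes at $0$.

The constraint $Tx=b$ determines $\xi$, and (4.1) has a solution for every $b\in T(E)$. Differentiating in $t$ shows that every solution has $t<-1$ if $h(\xi)>0$, and $t>1$ if $h(\xi)<0$.

Let $\Sigma$ be the set of finitely supported $\xi$ with $\|\xi\|_r<1$ and $h(\xi)=0$. Let $K$ be the closure of $\{T(0,\xi):\xi\in\Sigma\}$. Since $T$ is compact, Lemma 2.1(a) shows that $K$ is a compact subset of $T(E)$.

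Fix $\xi\in\Sigma$ and a sufficiently small $\eta>0$. For large $j$ and $k$ of opposite parity, $\xi+\eta e_j+\eta e_k\in\Sigma$. Letting $k\to\infty$ gives $T(0,\xi+\eta e_j)\in K$. At this point $h$ has sign $(-1)^j$, and these points converge to $T(0,\xi)$ as $j\to\infty$. Both signs of $h$ thus occur densely in $K$. By Lemma 2.4, applied to $\{t<-1\}$ and $\{t>1\}$, no method converges stably at every point of $K$.

## 5. Conclusion

For a bounded linear monotone lower level with nonzero kernel, closed range is the exact condition under which the conclusion sought in [10] can be attained by stable methods for all inverse strongly monotone upper levels and all solvable data. If the range is closed, the original iteration works with a vanishing upper-level step. If it is not, one convex upper level defeats every stable method, even for weak convergence. On an analytic class of data, the corresponding exact condition is piecewise continuity of the minimum-norm solution. We have not characterized nonlinear lower levels.
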